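\documentclass[10pt,nofootinbib,onecolumn,amsfonts,amssymb,amsmath,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bftheta}{\bm{\theta}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}
\title{A Short Convergence Proof for Precision-Weighted\\ Quantum Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Precision-weighted aggregation lets a federated server combine natural-gradient updates from quantum devices of unequal quality.
Emori, Uchihara and Tokunaga stated that this scheme converges geometrically to an error floor set by the spread of the client gradients and by the inverse of the total precision.
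We give a short, self-contained proof of their theorem with the same constants.
The proof solves no constrained matrix optimization, does not split the aggregate into consensus and deviation sums, and makes no comparison between the smoothness and Polyak--{\L}ojasiewicz constants.
It needs only one of the two original restrictions on the step size.
It also covers alignment constants above one, for which the original argument has a gap.
\end{abstract}

\maketitle

\section{Introduction}
In federated learning, several clients train one model by sending updates to a server while their data stay local~\cite{McMahan17}.
In quantum federated learning (QFL) the updates are measured on quantum processors~\cite{Chen21}, and their reliability varies from device to device.
The QFedQGT method of Emori, Uchihara and Tokunaga~\cite{Emori26} responds in two ways.
Each client takes a natural-gradient step~\cite{Stokes20} in the Bures metric of its noisy state, and the server weights each step by its inverse covariance.
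The main guarantee, Theorem~1 of Ref.~\cite{Emori26}, bounds the expected optimality gap by a geometrically decaying term plus a floor.\footnote{All references are to the August 2026 version. A revision dated December 2026 reformulates the method for identically distributed client data and has its own convergence bound, which is not the subject of this paper.}

Bounds of this type have a long history.
Polyak~\cite{Polyak63} obtained a linear rate from smoothness and what is now called the Polyak--{\L}ojasiewicz (PL) inequality, and Polyak and Tsypkin~\cite{Polyak73} studied random directions that are aligned with the gradient only on average.
Karimi, Nutini and Schmidt~\cite{Karimi16,Karimi26} gave short proofs for unbiased stochastic gradients.
Biased directions were treated by Bottou, Curtis and Nocedal~\cite[Theorem~4.6]{Bottou18} and by Ajalloeian and Stich~\cite{Ajalloeian20}.
The closest general result is that of Demidovich \emph{et al.}~\cite[Theorem~4]{Demidovich23}, whose conclusion for sufficiently small steps has exactly the form needed here.
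These analyses share a one-step descent estimate, which we also use and for which we claim no novelty.

That estimate leaves two tasks open.
The first is to bound the second moment of the aggregated direction.
The general theorems take such a bound as a hypothesis, and deriving it is the longest part of the proof in Ref.~\cite{Emori26}.
The second is to justify iterating the estimate, which requires a nonnegative contraction factor.
Reference~\cite[Theorem~4]{Karimi16} imposes this through the step size, and Ref.~\cite{Bottou18} obtains it from an additional hypothesis on the mean direction.
Reference~\cite{Emori26} assumes without loss of generality that the alignment constant is at most one.
That reduction does lose generality, because the constant appears in the conclusion.

\paragraph*{Contributions.}
(i) We obtain the second moment from one triangle inequality and the additivity of covariances.
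(ii) We show from the one-step estimate itself that a negative contraction factor forces the objective to be constant.
This closes the gap and makes the restriction $\eta\le1/L$ unnecessary.
(iii) We show by example that the bound can fail when the hypotheses hold only where the iterates go, so that a global argument such as (ii) cannot be avoided.

\section{Preliminaries}

\subsection{Quantum federated learning}
There are $K$ clients with differentiable losses $f_k:\bbR^d\to\bbR$ and data shares $p_k$.
The objective is $F=\sum_kp_kf_k$, with minimum value $F^*$.
In a round started at $\bftheta$, client $k$ returns the direction
\begin{equation}
\mathbf d_k=G_k^{-1}\big(\nabla f_k(\bftheta)+\bm\xi_k\big),
\end{equation}
where $G_k$ is its metric and $\bm\xi_k$ is measurement noise of covariance $V_k$.
Both matrices are real, symmetric and positive definite, and their quantum origin plays no further role.
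Norms are Euclidean for vectors and operator norms for matrices.

\subsection{Achievable-precision aggregation}
The precision of client $k$ is $\Lambda_k=\Cov(\mathbf d_k)^{-1}=G_kV_k^{-1}G_k$.
The server forms
\begin{equation}
S=\sum_k\Lambda_k,\qquad A_k=S^{-1}\Lambda_k,\qquad Z=\sum_kA_k\mathbf d_k,
\end{equation}
and, from a fixed $\bftheta_0$, iterates
\begin{equation}
\bftheta_{t+1}=\bftheta_t-\eta Z_t,
\label{eq:update}
\end{equation}
where $Z_t$ is the aggregate of the round started at $\bftheta_t$.
This is the iteration analyzed in Appendix~C of Ref.~\cite{Emori26}.
We write
\begin{equation}
\sigma^2=\Tr S^{-1}=\Tr\big[(\textstyle\sum_k\Lambda_k)^{-1}\big].
\end{equation}
The matrices $G_k$ and $V_k$ may also depend measurably on $\bftheta$, in which case $\sigma^2$ denotes any uniform upper bound on this trace.

Reference~\cite{Emori26} arrives at $\sigma^2$ by minimizing the variance with Lagrange multipliers.
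Our convergence proof does not use minimality.
We record it separately, with the classical Gauss--Markov--Aitken argument~\cite{Aitken35}, to show that nothing is lost by omitting that calculation.

\begin{proposition}[Minimal variance]
If $\sum_kB_k=\openone$, then $\Tr\sum_kB_k\Lambda_k^{-1}B_k^{\top}\ge\Tr S^{-1}$, with equality exactly when $B_k=A_k$ for all $k$.
\end{proposition}
\begin{proof}
Put $D_k=B_k-A_k$.
Since $\sum_kD_k=0$ and $A_k\Lambda_k^{-1}=S^{-1}$ for every $k$, the cross terms cancel and
$\sum_kB_k\Lambda_k^{-1}B_k^{\top}=S^{-1}+\sum_kD_k\Lambda_k^{-1}D_k^{\top}$.
The last sum has positive trace unless every $D_k$ vanishes.
\end{proof}

\section{Convergence analysis}
The hypotheses are those of Ref.~\cite{Emori26}, with the same numbering.
We keep only the upper quadratic bound from (A1), and we omit the unused upper bound on $G_k$ from (A5).

\begin{assumption}\label{ass:all}
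There are constants $L,\mu,\lambda_{\min},\beta,c>0$ and $\zeta\ge0$ such that the following hold at every $\bftheta\in\bbR^d$.
\begin{itemize}
\item[\textup{(A1)}] \textup{(Smoothness)} $F(\bftheta+\mathbf v)\le F(\bftheta)+\nabla F(\bftheta)^{\top}\mathbf v+\frac L2\norm{\mathbf v}^2$ for all $\mathbf v$.
\item[\textup{(A2)}] \textup{(PL inequality)} $\norm{\nabla F}^2\ge2\mu(F-F^*)$.
\item[\textup{(A3)}] \textup{(Noise)} In a round started at $\bftheta$, the $\bm\xi_k$ are independent, with mean zero and covariances $V_k$.
\item[\textup{(A4)}] \textup{(Heterogeneity)} $\sum_k\norm{\nabla f_k-\nabla F}^2\le K\zeta^2$.
\item[\textup{(A5)}] \textup{(Metrics and weights)} $G_k\ge\lambda_{\min}\openone$ for all $k$, and $\sum_k\norm{A_k}\le\beta$.
\item[\textup{(A6)}] \textup{(Alignment)} $\nabla F^{\top}\sum_kA_kG_k^{-1}\nabla f_k\ge c\norm{\nabla F}^2$.
\end{itemize}
\end{assumption}

\begin{theorem}[Convergence of QFedQGT]\label{thm:conv}
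Under Assumption~\ref{ass:all}, for every step $0<\eta\le c\lambda_{\min}^2/(2L\beta^2)$ and every $T\ge0$, the iteration \eqref{eq:update} obeys
\begin{equation}
\Ex[F(\bftheta_T)-F^*]\le(1-c\eta\mu)^T\big(F(\bftheta_0)-F^*\big)
+\frac{L\eta}{2c\mu}\big(\zeta_{\rm eff}^2+\sigma^2\big),
\qquad
\zeta_{\rm eff}^2=\frac{2\beta^2K\zeta^2}{\lambda_{\min}^2}.
\label{eq:bound}
\end{equation}
\end{theorem}

Theorem~1 of Ref.~\cite{Emori26} asserts the same inequality for $\eta\le\min\{1/L,\,c\lambda_{\min}^2/(2L\beta^2)\}$, and is therefore a special case.
Appendix~\ref{app:proof} contains the entire proof, which relies on none of the cited results.
Table~\ref{tab:compare} lists what it replaces.

\begin{table}[h]
\caption{The two proofs, apart from the one-step descent estimate that they share.}
\label{tab:compare}
\begin{ruledtabular}
\begin{tabular}{lll}
Task & Ref.~\cite{Emori26}, Appendix C & This paper\\
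\hline
Mean of $Z$ & consensus and deviation sums, & bound by the largest client gradient\\
 & weighted Cauchy--Schwarz inequality & \\
Variance of $Z$ & matrix Lagrangian, stationarity, & covariances add\\
 & convexity, back-substitution & \\
Sign of $1-c\eta\mu$ & assumes $c\le1$, proves $\mu\le L$, uses $\eta\le1/L$ & negative only if $F$ is constant\\
Iteration & geometric series & subtract the fixed point, as in Ref.~\cite{Bottou18}\\
\end{tabular}
\end{ruledtabular}
\end{table}

The third row uses the fact that a bounded function satisfying (A2) everywhere is constant.
The unbounded growth of nonconstant PL functions is known~\cite[Sec.~3]{Karimi26}.
We prove what we need in one line by a quadratic penalty, a standard device in the spirit of Ekeland's variational principle~\cite{Ekeland74}.

For variational circuits one may wish to assume (A2)--(A6) only in a region containing the iterates.
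The same proof then gives \eqref{eq:bound} whenever $c\eta\mu\le1$, because in that case it evaluates these hypotheses only at the iterates.
Appendix~\ref{app:example} shows that this proviso cannot simply be dropped from the local statement.

\section{Conclusion and outlook}
The convergence bound of QFedQGT follows from a direct second-moment estimate and one descent step, for every positive alignment constant and with a single restriction on the step size.
Beyond (A5) and (A6), the form of the weights enters only through $\Tr\Cov(Z)\le\sigma^2$.
The proof therefore applies to any other weights satisfying these two hypotheses, with their own variance in place of $\sigma^2$.
As in Ref.~\cite{Emori26}, the analysis concerns one local step per round.
Several local steps would require a separate estimate of the client drift.

\appendix

\section{Proof of Theorem~\ref{thm:conv}}
\label{app:proof}
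Write $h=F-F^*\ge0$, $q=1-c\eta\mu$, $N=\zeta_{\rm eff}^2+\sigma^2$ and $R=L\eta N/(2c\mu)$, so that $(1-q)R=L\eta^2N/2$.
We must show that $\Ex h(\bftheta_T)\le q^Th(\bftheta_0)+R$.

\paragraph*{Step 1 (one round).}
Start a round at any $\bftheta$ and put $\mathbf g=\nabla F(\bftheta)$.
By (A3) the vectors $\Lambda_k\mathbf d_k$ are independent, with covariances $\Lambda_k\Lambda_k^{-1}\Lambda_k=\Lambda_k$.
Their sum $SZ$ thus has covariance $S$, and $\Cov(Z)=S^{-1}$.
By (A5) and then (A4),
\begin{equation}
\norm{\Ex Z}=\Big\|\sum_kA_kG_k^{-1}\nabla f_k\Big\|
\le\frac{\beta}{\lambda_{\min}}\max_k\norm{\nabla f_k}
\le\frac{\beta}{\lambda_{\min}}\big(\norm{\mathbf g}+\sqrt K\,\zeta\big).
\end{equation}
With $(a+b)^2\le2a^2+2b^2$ and the restriction on $\eta$, this gives
\begin{equation}
\Ex\norm Z^2=\norm{\Ex Z}^2+\Tr S^{-1}
\le\frac{2\beta^2}{\lambda_{\min}^2}\norm{\mathbf g}^2+N
\le\frac{c}{L\eta}\norm{\mathbf g}^2+N.
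\end{equation}
Now apply (A1), insert this bound and (A6), and finish with (A2):
\begin{equation}
\Ex h(\bftheta-\eta Z)
\le h(\bftheta)-\eta\,\mathbf g^{\top}\Ex Z+\frac{L\eta^2}{2}\Ex\norm Z^2
\le h(\bftheta)-\frac{c\eta}{2}\norm{\mathbf g}^2+(1-q)R
\le q\,h(\bftheta)+(1-q)R.
\label{eq:onestep}
\end{equation}

\paragraph*{Step 2 (all rounds).}
If $q\ge0$, averaging \eqref{eq:onestep} over $\bftheta=\bftheta_t$ gives $\Ex h(\bftheta_{t+1})-R\le q\,(\Ex h(\bftheta_t)-R)$.
By induction, $\Ex h(\bftheta_T)-R\le q^T(h(\bftheta_0)-R)\le q^Th(\bftheta_0)$, as required.

If $q<0$, then $h$ is bounded, because the left side of \eqref{eq:onestep} is nonnegative at every $\bftheta$.
For each $\bftheta$, the function $\mathbf x\mapsto h(\mathbf x)-\frac\mu2\norm{\mathbf x-\bftheta}^2$ therefore attains its maximum.
At a maximizer $\mathbf x$ we have $\nabla F(\mathbf x)=\mu(\mathbf x-\bftheta)$, so by (A2)
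\begin{equation}
h(\bftheta)\le h(\mathbf x)-\frac\mu2\norm{\mathbf x-\bftheta}^2
=h(\mathbf x)-\frac{\norm{\nabla F(\mathbf x)}^2}{2\mu}\le0.
\end{equation}
Hence $h\equiv0$, and the claim reads $0\le R$. \hfill$\square$

\section{Failure of the bound under local hypotheses}
\label{app:example}
This example is not part of the proof.
Take $d=1$, $K=2$, $G_1=G_2=1$, and
\begin{equation}
f_1=2.1\,\frac{\theta^2}{2},\qquad f_2=0.9\,\frac{\theta^2}{2},\qquad
(p_1,p_2)=\big(\tfrac1{12},\tfrac{11}{12}\big),\qquad (V_1,V_2)=(0.01,\,0.11),
\end{equation}
with $\xi_k=\pm\sqrt{V_k}$ and independent fair signs.
Then $F=\theta^2/2$, $(A_1,A_2)=(\frac{11}{12},\frac1{12})$, $\Ex Z=2\theta$ and $\sigma^2=11/1200$.
All hypotheses other than (A4) hold on $\bbR$, with $L=\mu=\beta=\lambda_{\min}=1$ and $c=2$.
The step $\eta=0.9$ meets both restrictions of Ref.~\cite{Emori26}.

The iteration is $\theta_{t+1}=-0.8\,\theta_t-0.9\,(A_1\xi_1+A_2\xi_2)$, and $|A_1\xi_1+A_2\xi_2|<0.12$.
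Started at $\theta_0=1$, it never leaves $[-1,1]$.
On this interval (A4) holds with $\zeta^2=0.61$, which gives $\zeta_{\rm eff}^2=2.44$.
At $T=1$ the left side of \eqref{eq:bound} is $(0.64+0.81\sigma^2)/2>0.32$, whereas the right side is $-0.4+0.225\,(2.44+\sigma^2)<0.16$.

Thus no argument that uses (A4) only at the iterates can establish \eqref{eq:bound} for all $c$.
The argument of Ref.~\cite{Emori26} is of that kind, and it is valid when $c\eta\mu\le1$.
The second paragraph of Step~2 supplies the remaining case.

\end{document}
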